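\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A nonlinear Lyapunov theorem for functions of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the generalized Lyapunov ratios $\LL_p(F)=\sum_iE|F-E_iF|^p$ imply, on their own, about the law of a square-integrable function $F$ of finitely or infinitely many independent random variables. If $2<p\le4$ and $0<\LL_2(F)<\infty$, then $F$ is within Kolmogorov distance $C_p\LL_p(F)^{1/p}/\LL_2(F)^{1/2}$ of $g(N)$, where $N$ is standard normal and $g$ is a nondecreasing Sobolev function with $E[g'(N)^2]\le\LL_2(F)$. Moreover, $g'(N)^2$ is dominated by $\sum_i(F-E_iF)^2$ in the increasing convex order. The bound is optimal up to the constant for each such $p$, and it is false for every $p>4$. As a consequence, we characterize the limit laws that occur when $\LL_2$ is bounded and Lyapunov's condition holds.
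\end{abstract}
\noindent\emph{Keywords:} Lyapunov ratios, Difference operators, Efron-Stein inequality, Gaussian rearrangement, Kolmogorov distance.\\
{\em 2020 Mathematics Subject Classification:} 60F05, 60E15.

\section{Introduction}
Lyapunov's theorem says that a normalized sum of independent random variables is close to a standard normal variable $N$ as soon as one number, its Lyapunov ratio, is small. Stein's method has carried normal approximation far beyond sums, to general functionals
$$F=F(X)=F(X_1,X_2,\dots)$$
of an independent sequence; see \cite{Chatterjee2008,DH,Dung,LRP}. In this setting Dung \cite{Dung} used the operators $\D_iF=F-E_iF$, where $E_i$ integrates out $X_i$, to define the generalized Lyapunov ratios $\LL_p(F)=\sum_iE|\D_iF|^p$. For $F$ of mean zero and variance one, he proved the Wasserstein bound
\begin{equation}\label{dung}
d_W(F,N)\le\sqrt{\tfrac2\pi}\sqrt{Var(Z)}+2\LL_3(F),\qquad Z=\sum_i\D_iF\,E[\D_iF|X_1,\dots,X_i].
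\end{equation}
The first term cannot be dropped, since every Lipschitz function of a long normalized sum of random signs has a small ratio $\LL_3$. This leads to the question studied here: \emph{what does a small Lyapunov ratio imply by itself about the law of $F$?}

Two known results point to an answer. The Efron-Stein inequality $Var(F)\le\LL_2(F)$ shows that $\LL_2$ plays the role of a Dirichlet energy. In Gaussian space, Ehrhard \cite{Ehrhard} proved that monotone rearrangement lowers this energy: if $f$ is a Lipschitz function of a standard Gaussian vector $\mathbf N$, then $f(\mathbf N)$ has the law of $g(N)$ for a nondecreasing, locally absolutely continuous $g$ with
\begin{equation}\label{ehr}
E[g'(N)^2]\le E|\nabla f(\mathbf N)|^2.
\end{equation}
There is no exact analogue on a general product space, where $F$ may take only two values.

We show that the Lyapunov ratio controls the failure of (\ref{ehr}). Let $2<p\le4$, and let $F\in L^2(P)$ satisfy $0<\LL_2(F)<\infty$. Theorem \ref{main} gives a nondecreasing, locally absolutely continuous $g$ such that
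\begin{equation}\label{intro}
E[g'(N)^2]\le\LL_2(F)\qquad\text{and}\qquad d_K(F,g(N))\le C_p\frac{\LL_p(F)^{1/p}}{\LL_2(F)^{1/2}},
\end{equation}
where $d_K$ is the Kolmogorov distance. Nothing is assumed about the laws of the $X_i$, or about the degree, smoothness or second order differences of $F$. The same $g$ satisfies $\|g'(N)\|_s\le\|(\sum_i(\D_iF)^2)^{1/2}\|_s$ for all $2\le s\le\infty$.

The first inequality in (\ref{intro}) has constant one, and this gives an exact description of limit laws. The limits of sequences with $\LL_2(F_n)\le\kappa$ and $\LL_p(F_n)\to0$ are precisely the laws of $g(N)$ with $g$ as above and $E[g'(N)^2]\le\kappa$. Lyapunov's theorem becomes the equality case of the Gaussian Poincar\'e inequality. The rate, however, differs from the one for sums. The $p$-th root in (\ref{intro}) cannot be improved, and (\ref{intro}) is false for $p>4$, even for Rademacher functionals.

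Let us compare with earlier work. The invariance principles of Chatterjee \cite{Chatterjee2006} and of Mossel, O'Donnell \& Oleszkiewicz \cite{MOO} replace the $X_i$ by normal variables inside $F$. They require higher order smoothness or a control of the degree. Herry, Malicet \& Poly \cite{HMP} characterize the limit laws of polynomials of bounded degree in i.i.d. variables with all moments. Bobkov \cite{Bobkov} proved a Gaussian isoperimetric inequality on the discrete cube, and Bobkov \& G\"otze \cite{BG} obtained inequalities of this type for other product measures. The closest result we know is that of De, Mossel \& Neeman \cite[Theorem 3.4]{DMN}. They prove Borell's noise stability inequality on general product spaces, with an error given by third moments of martingale differences. The qualitative description of limit laws could presumably also be reached from their theorem by letting the noise tend to zero. We know of no earlier bound of the form (\ref{intro}).

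Our proof starts from Bobkov's induction, in the martingale form of \cite{CHL,BM}, applied to a smoothed distribution function of $F$. Since $F$ and $g(N)$ may both have atoms, the smoothing error is not small in Kolmogorov distance. The main work is to remove this error without raising the energy.

Section 2 contains the isoperimetric inequality. In Section 3 we prove a chain rule and a smoothing estimate, then Theorem \ref{main} and its consequences for limit laws. Section 4 gives the lower bounds.

\section{Isoperimetric inequality based on difference operators}
Throughout, $X=(X_1,X_2,\dots)$ is a finite or infinite sequence of independent random elements of a measurable space, $\FF_i=\sigma(X_1,\dots,X_i)$, and $\FF_0$ is trivial.

\begin{defn}
For $F=F(X)\in L^2(P)$ and $p\ge2$, put
$$\D_iF=F-E_iF,\qquad \LL_p(F)=\sum_iE|\D_iF|^p,\qquad \Gamma(F)=\sum_i(\D_iF)^2.$$
We write $\GG$ for the class of nondecreasing, locally absolutely continuous functions $g:\R\to\R$.
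\end{defn}

Thus $E[\Gamma(F)]=\LL_2(F)$. By independence, $E[E_iF|\FF_i]=E[F|\FF_{i-1}]$. For the Efron-Stein inequality with infinitely many variables, see \cite[Section 2]{Dung}.

Let $\varphi$ and $\Phi$ be the density and distribution function of $N$, and let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The function $I$ is strictly concave and symmetric about $1/2$. It satisfies $I\le1$, $I(1/4)>1/4$, $II''=-1$, and $I(m)\sim m\sqrt{2\log(1/m)}$ as $m\to0$. Write $m_*=\min(m,1-m)$. For small $w$, the inequality $I(m)>w$ forces $m_*\ge w^2$. Hence there is an absolute constant $w_0\in(0,1)$ such that, for $0<w\le w_0$,
\begin{equation}\label{log}
I(m)>w\quad\Longrightarrow\quad I(m)\le m_*\log(1/w)\le m_*/\sqrt w.
\end{equation}
For $r>0$, define
$$Q_r(u,v)=\frac{u^4}{v(r^2v^2+u^2)},\qquad u\in\R,\ v>0.$$
This function is jointly convex. Indeed, $Q_r(u,v)=v\psi(u/v)$ with $\psi(y)=y^4/(r^2+y^2)$, and $\psi''(y)=2y^2(6r^4+3r^2y^2+y^4)/(r^2+y^2)^3\ge0$.

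\begin{prop}\label{iso}
Let $0<w\le w_0$ and $0<r\le w^{3/2}$. Let $U=U(X)$ take values in $[0,1]$, and let $V=V(X)$ be positive and bounded. If $I(U)\le w+\sqrt w\,V$, then
$$\frac{(I(E[U])-w)_+^2}{E[V]}\le wE[V]+\sum_iE\left[(1+w)\frac{(\D_iU)^2}{E_iV}+2Q_r(\D_iU,E_iV)\right].$$
\end{prop}

\begin{proof}
Put
$$A(y,v)=\Big(\frac{(y-w)_+^2}{v}-wv\Big)_+,\qquad B(u,v)=(1+w)\frac{u^2}{v}+2Q_r(u,v).$$
Both functions are jointly convex and nonincreasing in $v>0$. Also, $A(y,v)>0$ if and only if $y>w+\sqrt w\,v$. We claim that any random pair $(M,W)\in[0,1]\times(0,\infty)$ with finite mean $(m,v)$ satisfies
\begin{equation}\label{onestep}
A(I(m),v)\le E[A(I(M),W)]+E[B(M-m,v)].
\end{equation}
We may assume $I(m)>w+\sqrt w\,v$. Then $m_*\ge wv$ by (\ref{log}). The tangent plane to $A$ at $(I(m),v)$, together with $E[I(M)]\le I(m)$, gives
\begin{equation}\label{tangent}
A(I(m),v)-E[A(I(M),W)]\le\frac{2I(m)}v\big(I(m)-E[I(M)]\big).
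\end{equation}
Let $u\ne0$ satisfy $m+u\in[0,1]$, and put $\theta=\min(1,|u|/m_*)$. Since $m+u/\theta\in[0,1]$, concavity gives $I(m+su)\ge(1-s\theta)I(m)$ for $0\le s\le1$. By Taylor's formula,
\begin{align*}
2I(m)\big(I(m)+I'(m)u-I(m+u)\big)&=2u^2\int_0^1\frac{(1-s)I(m)}{I(m+su)}\,ds\\
&\le u^2\int_0^1\frac{2(1-s)}{1-s\theta}\,ds\le u^2(1+\theta).
\end{align*}
The last step holds because the integral is convex in $\theta$ and equals $1$ and $2$ at $\theta=0$ and $\theta=1$. With $y=|u|/v$, we have $y/w\le w+y^2/w^3\le w+y^2/r^2$. Therefore
$$\theta\le\min(1,y/w)\le w+\min(1,y^2/r^2)\le w+\frac{2y^2}{r^2+y^2},$$
that is, $u^2(1+\theta)/v\le B(u,v)$. Taking $u=M-m$ and averaging, we obtain (\ref{onestep}) from (\ref{tangent}).

Now fix $\varepsilon>0$, and put $U_i=E[U|\FF_i]$ and $V_i=E[V|\FF_i]+\varepsilon$. Then
$$(U_i-U_{i-1},V_{i-1})=E[(\D_iU,E_iV+\varepsilon)|\FF_i].$$
Apply (\ref{onestep}) to $(U_i,V_i)$ conditionally on $\FF_{i-1}$, sum over $i\le n$, and use Jensen's inequality for $B$. This gives
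$$A(I(E[U]),E[V]+\varepsilon)\le E[A(I(U_n),V_n)]+\sum_{i\le n}E[B(\D_iU,E_iV)].$$
The variables $A(I(U_n),V_n)$ are bounded by $1/\varepsilon$ and converge almost surely to $A(I(U),V+\varepsilon)=0$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Approximation by functions of a normal variable}
In Sections 3.1 and 3.2 we fix $2<p\le4$ and put $\alpha=p-2$. The letter $C$ denotes positive constants depending only on $p$, which may change from line to line.

\subsection{Smoothing}
Given $0<w\le w_0$, let
$$r=w^{1+1/\alpha},\qquad\text{so that}\quad r^\alpha=w^{p-1}\quad\text{and}\quad r\le w^{3/2}.$$
We smooth with the probability density
$$k(x)=c_\alpha r^\alpha(r^2+x^2)^{-(1+\alpha)/2}.$$
Let $K$ be its distribution function and let $\tau=\min(K,1-K)$. For some constant $C_1=C_1(p)$,
\begin{equation}\label{tails}
\tau(x)\le C_1(r+|x|)k(x),\qquad \tau(x)\le C_1\Big(\frac r{r+|x|}\Big)^\alpha=C_1w\Big(\frac w{r+|x|}\Big)^\alpha.
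\end{equation}
If $w$ is small enough in terms of $p$, then
\begin{equation}\label{terminal}
I(K(x))\le w+\sqrt w\,k(x),\qquad x\in\R.
\end{equation}
Indeed, suppose that $I(K(x))>w$, and put $L=\log(1/w)$. By (\ref{log}), $w<I(K(x))\le L\tau(x)$. The second estimate in (\ref{tails}) gives $r+|x|\le(C_1L)^{1/\alpha}w$. The first then gives $I(K(x))\le(C_1L)^{1+1/\alpha}w\,k(x)$, which is at most $\sqrt w\,k(x)$ for small $w$.

The next lemma serves as a chain rule for $\D_iK(t-F)$.

\begin{lem}\label{chain}
Let $E[Y]=0$ and $E|Y|^p<\infty$. Put $u_t=K(t-Y)-E[K(t-Y)]$ and $v_t=E[k(t-Y)]$. Then
$$\int_\R\Big(\frac{E[u_t^2]}{v_t}-E[Y^2k(t-Y)]\Big)_+dt+\int_\R E[Q_r(u_t,v_t)]\,dt\le Cr^{-\alpha}E|Y|^p.$$
\end{lem}

\begin{proof}
By rescaling $Y$ and $t$, it suffices to treat the kernel with $r=1$. Then $|k'|+|k''|\le Ck$, and $k(t+y)\le Ck(t)$ for $|y|\le2$. Moreover,
\begin{equation}\label{jump}
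\int_\R\frac{(K(t-y)-K(t))^2}{k(t)}\,dt\le C(y^2+|y|^p),\qquad y\in\R.
\end{equation}
Indeed, if $|y|\le1$ or $|t|>2|y|$, the integrand is at most $Cy^2k(t)$. Otherwise it is at most $1/k(t)\le C|y|^{1+\alpha}$, and $t$ ranges over an interval of length $4|y|$. Put $\beta=E|Y|^p$.

\noindent{\it Case 1: $\beta>1$.} Let $Y'$ be an independent copy of $Y$. We have $1/v_t\le E[1/k(t-Y')]$, and $E[u_t^2]\le E(K(t-Y)-K(t-y))^2$ for each $y$. Hence
$$\frac{E[u_t^2]}{v_t}\le E\left[\frac{(K(t-Y)-K(t-Y'))^2}{k(t-Y')}\right].$$
By (\ref{jump}), the integral of this expression is at most $C(\beta^{2/p}+\beta)\le C\beta$. Since $Q_1(u,v)\le u^2/v$, this bounds both terms.

\noindent{\it Case 2: $\beta\le1$.} Put $\sigma^2=E[Y^2]$, so that $\sigma^4\le\beta^{4/p}\le\beta$. Since $P(|Y|\le2)\ge3/4$, we have $v_t\ge k(t)/C$. We also have
$$k(t-y)\ge k(t)-yk'(t)-Cy^2k(t),\qquad t,y\in\R.$$
This follows from Taylor's formula for $|y|\le1$, while for $|y|>1$ the right side is negative if $C$ is large. Thus $k(t)-v_t\le C\sigma^2k(t)$, and
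\begin{equation}\label{vt}
k(t)/v_t\le1+C\sigma^2.
\end{equation}
Let $\Delta_t=K(t-Y)-K(t)$, so that $u_t=\Delta_t-E[\Delta_t]$. By (\ref{jump}) and (\ref{vt}),
\begin{equation}\label{large}
\int_\R\frac{E[\Delta_t^2\ind_{\{|Y|>1\}}]}{v_t}\,dt\le C\beta.
\end{equation}
On $\{|Y|\le1\}$ we have $|\Delta_t|\le C|Y|k(t)$ and $\Delta_t=-Yk(t)+\frac12Y^2k'(t)+O(|Y|^3k(t))$. Consequently,
$$\frac{\Delta_t^2}{k(t)}=Y^2k(t)-Y^3k'(t)+O(Y^4k(t))=Y^2k(t-Y)+O(Y^4k(t)).$$
Together with (\ref{vt}), this gives
\begin{align*}
\frac{E[\Delta_t^2\ind_{\{|Y|\le1\}}]}{v_t}&\le E[Y^2k(t-Y)]+C\big(E[Y^4\ind_{\{|Y|\le1\}}]+\sigma^4\big)k(t)\\
&\le E[Y^2k(t-Y)]+C\beta k(t).
\end{align*}
Since $E[u_t^2]\le E[\Delta_t^2]$, the first integral in the lemma is at most $C\beta$.

For the second, $Q_1(\cdot,v)$ is even and convex, and $Q_1(2u,v)\le16Q_1(u,v)$. Hence $E[Q_1(u_t,v_t)]\le16E[Q_1(\Delta_t,v_t)]$. On $\{|Y|\le1\}$ we use $Q_1(\Delta_t,v_t)\le\Delta_t^4/v_t^3\le CY^4k(t)$. On $\{|Y|>1\}$ we use $Q_1(\Delta_t,v_t)\le\Delta_t^2/v_t$ and (\ref{large}). Each part contributes at most $C\beta$.
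\end{proof}

For a real random variable $F$, write
\begin{equation}\label{HhD}
\begin{gathered}
H_F(t)=P(F\le t),\qquad H(t)=E[K(t-F)],\\
h(t)=H'(t)=E[k(t-F)],\qquad D(t)=E[\tau(t-F)].
\end{gathered}
\end{equation}
Then $|H-H_F|\le D$. The error $D$ need not be uniformly small. The next lemma shows that the set where it is large has small measure for $dt/h(t)$, which is the measure relevant to the energy. The covering step is an argument of Brezis, Van Schaftingen \& Yung \cite{BVY}.

\begin{lem}\label{weak}
For every real random variable $F$ and every $\lambda\ge4C_1w$,
$$\int_{\{D>\lambda\}}\frac{dt}{h(t)}\le\frac{Cw^3}{\lambda^2}.$$
\end{lem}

\begin{proof}
Let $\mu$ be the law of $F$. For $s>0$, consider the subsets of $\R\times(0,\infty)$
\begin{align*}
\Lambda_s&=\{(t,b):\mu([t-b,t+b])>b^2/s\},\\
\Omega_s&=\Big\{(t,b):\int_{|x-t|>b}\frac{\mu(dx)}{(x-t)^2}>\frac1s\Big\}.
\end{align*}
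We first bound their areas. The intervals indexed by $\Lambda_s$ have radii less than $\sqrt s$. By Vitali's covering lemma, they contain a countable disjoint family $J_l=[t_l-b_l,t_l+b_l]$ such that every $(t,b)\in\Lambda_s$ satisfies $|t-t_l|+b\le5b_l$ for some $l$. Thus
$$|\Lambda_s|\le25\sum_lb_l^2\le25s\sum_l\mu(J_l)\le25s.$$
Next,
$$\int_{|x-t|>b}\frac{\mu(dx)}{(x-t)^2}\le\sum_{j\ge1}\frac{4\mu([t-2^jb,t+2^jb])}{(2^jb)^2}.$$
Since $\sum_{j\ge1}1/(j(j+1))=1$, each $(t,b)\in\Omega_s$ satisfies $(t,2^jb)\in\Lambda_{4j(j+1)s}$ for some $j\ge1$. Therefore
\begin{equation}\label{area}
|\Omega_s|\le100s\sum_{j\ge1}2^{-j}j(j+1)\le Cs.
\end{equation}

Put $a(t)=\lambda/(8C_1h(t))$. On $\{a<r\}$ we have $1/h\le(8C_1r/\lambda)^2h$. This set therefore contributes at most $Cr^2/\lambda^2\le Cw^3/\lambda^2$.

Now let $a(t)\ge r$ and $D(t)>\lambda$. We use the first estimate of (\ref{tails}) when $|x-t|\le a(t)$. Elsewhere we use the second, together with $y^\alpha\le1+y^2$. This gives
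$$\lambda<D(t)\le2C_1a(t)h(t)+C_1w+C_1w^3\int_{|x-t|>a(t)}\frac{\mu(dx)}{(x-t)^2}.$$
The first two terms on the right add up to at most $\lambda/2$. So $\{t\}\times(0,a(t)]\subset\Omega_s$ with $s=2C_1w^3/\lambda$. By (\ref{area}),
$$\int_{\{D>\lambda,\,a\ge r\}}\frac{dt}{h}=\frac{8C_1}\lambda\int_{\{D>\lambda,\,a\ge r\}}a\,dt\le\frac{8C_1}\lambda|\Omega_s|\le\frac{Cw^3}{\lambda^2},$$
as required.
\end{proof}

\subsection{Kolmogorov distance}
Recall that $d_K(F,F')=\sup_t|P(F\le t)-P(F'\le t)|$. We shall construct the distribution function of $g(N)$ and recover $g$ from the following standard computation, in which atoms are allowed.

\begin{lem}\label{quantile}
Let $G$ be a distribution function and let $S$ be the interior of the interval $\{0<G<1\}$. Suppose that $G'>0$ almost everywhere on $S$. Then $g(y)=\inf\{t:G(t)\ge\Phi(y)\}$ belongs to $\GG$, the variable $g(N)$ has distribution function $G$, and
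$$E(g'(N)^2-x)_+=\int_S\Big(\frac{I(G)^2}{G'}-xG'\Big)_+dt,\qquad x\ge0.$$
\end{lem}

\begin{proof}
The statement about the law is the quantile transformation. The function $z=\Phi^{-1}\circ G$ is strictly increasing on $S$. Since
$$[g(y_1),g(y_2))=\{t:\Phi(y_1)\le G(t)<\Phi(y_2)\},\qquad y_1<y_2,$$
the Stieltjes measure $dg$ is the image under $z$ of Lebesgue measure on $S$. On a Borel set $S_0$ of full measure in $S$, the derivative $z'=G'/I(G)$ exists and is finite and positive. The change of variables formula gives $\int_{z(S_0)}f\,dy=\int_{S_0}f(z)z'\,dt$ for Borel $f\ge0$. It follows that $dg$ is absolutely continuous, with density $1/z'(t)$ at $z(t)$ for $t\in S_0$ and density zero outside $z(S_0)$. Apply the same formula to $f=(g'^2-x)_+\varphi$ and use $\varphi(z)z'=G'$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{main}
Let $2<p\le4$, and let $F=F(X)\in L^2(P)$ satisfy $0<\LL_2(F)<\infty$. There exists $g\in\GG$ such that
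\begin{equation}\label{icx}
E[\Psi(g'(N)^2)]\le E[\Psi(\Gamma(F))]
\end{equation}
for every nondecreasing convex function $\Psi:[0,\infty)\to\R$, and
\begin{equation}\label{rate}
d_K(F,g(N))\le C_p\frac{\LL_p(F)^{1/p}}{\LL_2(F)^{1/2}},
\end{equation}
where $C_p$ depends only on $p$. In particular, $E[g'(N)^2]\le\LL_2(F)$.
\end{thm}

\begin{proof}
By homogeneity, assume $\LL_2(F)=1$. Put $\Gamma=\Gamma(F)$ and $w=\LL_p(F)^{1/p}>0$. We may assume that $w$ is small in terms of $p$, since otherwise a constant $g$ will do. Each $\Psi$ is a constant plus an integral of the functions $(\cdot-x)_+$, $x\ge0$, against a positive measure. So (\ref{icx}) will follow from
\begin{equation}\label{goal}
E(g'(N)^2-x)_+\le E(\Gamma-x)_+,\qquad x\ge0.
\end{equation}
We use the kernel of Section 3.1 and the notation (\ref{HhD}).

\noindent{\it Part 1. A pointwise inequality for the smoothed law.}
By (\ref{terminal}), Proposition \ref{iso} applies to $U=K(t-F)$ and $V=k(t-F)$ for every $t$. It gives
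\begin{equation}\label{pointwise}
\frac{(I(H(t))-w)_+^2}{h(t)}\le E[\Gamma k(t-F)]+e(t),
\end{equation}
where $e(t)=wh(t)+wE[\Gamma k(t-F)]+2\sum_ie_i(t)$ and
$$e_i(t)=E\Big(\frac{E_i(\D_iU)^2}{E_iV}-E_i[(\D_iF)^2V]\Big)_++E[Q_r(\D_iU,E_iV)].$$
Freeze all coordinates except $X_i$, translate $t$ by $E_iF$, and apply Lemma \ref{chain} with $Y=\D_iF$. We get $\int e_i\,dt\le Cr^{-\alpha}E|\D_iF|^p$. Since $r^{-\alpha}\LL_p(F)=w$, it follows that $\int e\,dt\le Cw$.

\noindent{\it Part 2. Removing the smoothing error.}
Put $\lambda_0=4C_1w$ and
$$\chi(x)=\int_0^x\min\big(1,(\lambda_0/|y|)^{3/2}\big)\,dy,\qquad G_1=H_F+\chi(H-H_F).$$
The function $\chi$ is $C^1$, with $0\le\chi'\le1$ and $|\chi|\le3\lambda_0$. Hence $(x,y)\mapsto x+\chi(y-x)$ is nondecreasing in both variables, $G_1$ is a distribution function, and
\begin{equation}\label{G1}
\|G_1-H_F\|_\infty\le Cw.
\end{equation}
Almost everywhere,
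$$G_1'\ge\chi'(H-H_F)\,h\ge\rho_1:=h\min\big(1,(\lambda_0/D)^{3/2}\big)>0.$$
Lemma \ref{weak}, applied at the levels $2^j\lambda_0$, gives
\begin{equation}\label{bad}
\int_{\{D>\lambda_0\}}\frac{dt}{\rho_1}\le\sum_{j\ge0}2^{3(j+1)/2}\frac{Cw^3}{4^j\lambda_0^2}\le Cw.
\end{equation}
Define
$$J=(I(G_1)-w)_+,\qquad q=J^2/\rho_1^2,\qquad T(x)=\int_\R(q-x)_+\rho_1\,dt\quad(x\ge0).$$
On $\{D\le\lambda_0\}$ we have $G_1=H$ and $\rho_1=h$. There, (\ref{pointwise}) yields
$$(q-x)_+\rho_1\le E[(\Gamma-x)_+k(t-F)]+e(t).$$
On $\{D>\lambda_0\}$ we have $(q-x)_+\rho_1\le1/\rho_1$. By Part 1 and (\ref{bad}), there is $C_2=C_2(p)\ge1$ such that, with $\eta=C_2w$,
\begin{equation}\label{T}
T(x)\le E(\Gamma-x)_++\eta,\qquad x\ge0.
\end{equation}

\noindent{\it Part 3. Removing the excess energy.}
We eliminate $\eta$ from (\ref{T}) by adding mass where $q$ is largest. The function $T$ is finite, continuous and nonincreasing, and it tends to zero at infinity. Let $b$ be the smallest number in $[1,\infty)$ with $T(b)\le2\eta$, and put $\rho_2=\rho_1\max(1,\sqrt{q/b})$. Then $J^2/\rho_2^2=\min(q,b)$. Since $(\sqrt y-1)_+\le(y-1)_+/2$,
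\begin{equation}\label{mass}
\int_\R(\rho_2-\rho_1)\,dt\le\frac{T(b)}{2b}\le\frac\eta b\le\eta.
\end{equation}
Write $\widetilde T(x)=\int(J^2/\rho_2-x\rho_2)_+dt$. This vanishes for $x\ge b$. If $b>1$, then $T(b)=2\eta$, and for $0\le x\le b$ we obtain
\begin{equation}\label{Ttilde}
\widetilde T(x)=T(x)-T(b)+(b-x)\int_\R(\rho_2-\rho_1)\,dt\le T(x)-\eta\le E(\Gamma-x)_+.
\end{equation}

\noindent{\it Part 4. Construction of $g$.}
Put $\theta=1-4\eta$, which we may assume to be at least $1/2$. Define
$$G_2(t)=G_1(t)+\int_{-\infty}^t(\rho_2-\rho_1)\,ds,\qquad G=\min\Big(1,\frac{(G_2-2\eta)_+}\theta\Big).$$
Then $G$ is a distribution function, and $\|G-H_F\|_\infty\le Cw$ by (\ref{G1}) and (\ref{mass}). On the interior $S$ of $\{0<G<1\}$, we have $G'\ge\rho_2/\theta$ almost everywhere. For $t\in S$, (\ref{mass}) also gives $G_1(t)=\theta G(t)+4\eta y$ for some $y\in[1/4,1/2]$. By concavity,
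$$I(G_1)\ge\theta I(G)+4\eta I(1/4)\ge\theta I(G)+w\quad\text{on }S.$$
Thus $I(G)\le J/\theta$ on $S$. Lemma \ref{quantile} provides $g_0\in\GG$ such that $g_0(N)$ has distribution function $G$ and
$$E(g_0'(N)^2-x)_+\le\widetilde T(x)/\theta,\qquad x\ge0.$$
Finally, let $g(z)=g_0(\theta z)$. The density of $\theta N$ is at most $\varphi/\theta$. Hence $d_K(g(N),g_0(N))\le1/\theta-1\le Cw$, which proves (\ref{rate}). The same density bound gives
$$E(g'(N)^2-x)_+\le\theta^2E(g_0'(\theta N)^2-x)_+\le\theta E(g_0'(N)^2-x)_+\le\widetilde T(x).$$
If $b>1$, then (\ref{goal}) follows from (\ref{Ttilde}). If $b=1$, then $\widetilde T(1)=0$, so $g'\le1$ almost everywhere. In that case (\ref{goal}) follows from $E[\Gamma]=1$ and Jensen's inequality $(1-x)_+\le E(\Gamma-x)_+$.
\end{proof}

\begin{rem}
Taking $\Psi(x)=x^{s/2}$ gives $\|g'(N)\|_s\le\|\Gamma(F)^{1/2}\|_s$ for $2\le s<\infty$, and hence for $s=\infty$. In particular, if $\Gamma(F)\le\sigma^2$ almost surely, then $g$ is $\sigma$-Lipschitz. The theorem makes no such claim for $s<2$.
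\end{rem}

\subsection{Applications to limit laws}
In this subsection, each $F_n$ is a square-integrable function of its own sequence of independent random variables.

\begin{cor}\label{limits}
Let $p>2$ and $0\le\kappa<\infty$. For a probability measure $\mu$ on $\R$, the following are equivalent.

(i) There is a sequence $(F_n)$ converging in law to $\mu$, with $\limsup_n\LL_2(F_n)\le\kappa$ and $\LL_p(F_n)\to0$.

(ii) $\mu$ is the law of $g(N)$ for some $g\in\GG$ with $E[g'(N)^2]\le\kappa$.

\noindent For every sequence as in (i), the means and variances converge to those of $\mu$.
\end{cor}

\begin{proof}
Assume (i). If $p>4$, H\"older's inequality gives $\LL_4\le\LL_2^{(p-4)/(p-2)}\LL_p^{2/(p-2)}$, so we may suppose $p\le4$. If $\liminf_n\LL_2(F_n)=0$, then $\mu$ is a point mass by the Efron-Stein inequality, and (ii) holds. Otherwise Theorem \ref{main} gives $g_n\in\GG$ such that $g_n(N)$ converges in law to $\mu$ and $\limsup_nE[g_n'(N)^2]\le\kappa$. The numbers $g_n(0)$ are medians, so they are bounded. Along a subsequence, $g_n(0)$ converges and $g_n'$ converges weakly in $L^2(\varphi\,dz)$. Then $g_n$ converges pointwise to some $g\in\GG$ with $E[g'(N)^2]\le\kappa$, and $g(N)$ has law $\mu$.

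Assume (ii). Define $g_m$ by $g_m(0)=g(0)$ and $g_m'=\min(g',m)$. For independent standard normal variables $N_i$, put $F_{m,n}=g_m((N_1+\dots+N_n)/\sqrt n)$. This variable has the law of $g_m(N)$. The Gaussian Poincar\'e inequality in each coordinate gives $\LL_2(F_{m,n})\le\kappa$, and
$$\LL_p(F_{m,n})\le m^pn^{1-p/2}E|N_1-N_2|^p.$$
We obtain (i) by letting $n=n(m)$ grow fast enough.

For the last assertion we use the sub-additivity of entropy \cite[Chapter 4]{BLM}. If $\xi\ge0$ is a function of finitely many independent variables, then $\mathrm{Ent}(\xi)\le\sum_iE[\mathrm{Ent}_i(\xi)]$. Here $\mathrm{Ent}(\xi)=E[\xi\log\xi]-E[\xi]\log E[\xi]$, and $\mathrm{Ent}_i$ is defined with $E_i$ in place of $E$. Let $F$ depend on finitely many variables, with $\LL_p(F)<\infty$. Put $W=1+|F-E[F]|$ and $m_i=E_iW\ge1$. Comparison with an independent copy of $X_i$ gives $\LL_s(W)\le2^s\LL_s(F)$ for $s\ge2$. Since $x^2\log x^2-x^2+1\le C((x-1)^2+|x-1|^p)$ for $x>0$,
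$$\mathrm{Ent}_i(W^2)\le E_i\Big[W^2\log\frac{W^2}{m_i^2}-W^2+m_i^2\Big]\le CE_i\big[(\D_iW)^2+|\D_iW|^p\big].$$
Also $E[W^2]\le2+2\LL_2(F)$. Thus $E[W^2\log W^2]$ is bounded in terms of $p$ and upper bounds for $\LL_2(F)$ and $\LL_p(F)$. Fatou's lemma extends this to infinite sequences, because the ratios of $E[F|\FF_j]$ do not exceed those of $F$. So $(F_n-E[F_n])^2$ is uniformly integrable. The means are bounded by tightness, and the first two moments converge.
\end{proof}

\begin{exam}
Suppose that $E[F_n]=0$, $Var(F_n)=1$, $\LL_2(F_n)\to1$ and $\LL_p(F_n)\to0$ for some $p>2$. For normalized sums, $\LL_2=1$ and this is Lyapunov's condition. Every subsequential limit is the law of some $g(N)$ with mean zero and $E[g'(N)^2]\le1=Var(g(N))$. Equality in the Gaussian Poincar\'e inequality forces $g(z)=z$, and we recover the central limit theorem.
\end{exam}

\begin{exam}
The law of $g(N)$ has connected support. Hence no sequence with bounded $\LL_2$ and $\LL_p\to0$, $p>2$, has a nondegenerate Poisson limit. If the limit of such a sequence is uniform on $[0,1]$, then $g=\Phi$ and $E[g'(N)^2]=1/(2\pi\sqrt3)$. The Efron-Stein inequality must then lose a definite factor:
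$$\liminf_n\frac{\LL_2(F_n)}{Var(F_n)}\ge\frac{2\sqrt3}\pi>1.$$
By Corollary \ref{limits}, this constant is attained.
\end{exam}

\section{Optimality of the bound}
For a normalized sum of $n$ random signs, (\ref{rate}) with $p=4$ gives $n^{-1/4}$, while the Berry-Esseen theorem gives $n^{-1/2}$. Nevertheless, (\ref{rate}) is the best general bound in terms of $\LL_p$ and $\LL_2$. This remains so if we keep only the case $\Psi(x)=x$ of (\ref{icx}). Put
\begin{gather*}
\delta(F)=\inf\{d_K(F,g(N)):g\in\GG,\ E[g'(N)^2]\le\LL_2(F)\},\\
\ell_p(F)=\LL_p(F)^{1/p}/\LL_2(F)^{1/2}.
\end{gather*}
All constants in this section are absolute.

\begin{thm}\label{lower}
There is $c>0$ with the following property. For every $p>2$, every integer $m\ge1$ and every $0<a\le cm^{-3/4}$, there is a function $F$ of finitely many independent Rademacher variables such that
$$c\le\LL_2(F)\le2,\qquad\LL_p(F)\le2ma^p,\qquad\delta(F)\ge c\,am^{1/4}.$$
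\end{thm}

\begin{proof}
\noindent{\it Part 1. The construction.}
Put $b=m^{-1/4}$ and $R=a\sqrt m$, so that $R\le cb$. We take $c\le1/2$. Let
$$f(z)=\begin{cases}bz,&z\le1,\\ b+z-1,&1\le z\le2,\\ b+1,&z\ge2.\end{cases}$$
For independent Rademacher variables $\varepsilon_i$, define
$$Y=\min\Big(R,\ a\Big(\sum_{i=1}^m\varepsilon_i\Big)_+\Big),\qquad S_n=\frac1{\sqrt n}\sum_{i=m+1}^{m+n}\varepsilon_i,\qquad F_n=\max(Y,f(S_n)).$$
With $N$ independent of $Y$, put $F_\infty=\max(Y,f(N))$ and
$$\mathcal E=E[f'(N)^2\ind_{\{f(N)>Y\}}]\in[\Phi(2)-\Phi(1),1].$$
We have $|\D_iF_n|\le a$ for $i\le m$ and $|\D_iF_n|\le n^{-1/2}$ for $i>m$. For each value $y$ of $Y$, the function $\max(y,f)$ is piecewise linear with finitely many pieces. The central limit theorem therefore gives $\sum_{i>m}E(\D_iF_n)^2\to\mathcal E$. For large $n$,
\begin{equation}\label{Fn}
\mathcal E/2\le\LL_2(F_n)\le\mathcal E+2R^2\le2,\qquad\LL_p(F_n)\le2ma^p.
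\end{equation}
Moreover, $d_K(F_n,F_\infty)\le d_K(S_n,N)\to0$.

\noindent{\it Part 2. A lower bound for the energy.}
Define $\lambda=b$ on $(0,b)$ with the values of $Y$ removed, $\lambda=1$ on $(b,b+1)$, and $\lambda=0$ elsewhere. For a distribution function $G$, put
$$\Theta(G)=2\int\lambda I(G)\,dt-\int\lambda^2\,dG.$$
Let $g\in\GG$ and let $G$ be the distribution function of $g(N)$. Then $G(g(z))=\Phi(z)$ whenever $g'(z)>0$. The substitution $t=g(z)$ gives $E[\lambda(g(N))g'(N)]=\int\lambda I(G)\,dt$. Expanding $E(g'(N)-\lambda(g(N)))^2\ge0$, we get
\begin{equation}\label{dual}
E[g'(N)^2]\ge\Theta(G).
\end{equation}
On $(0,b+1)$, the distribution function of $F_\infty$ is $H_\infty=\Pi M$, where $\Pi(t)=P(Y\le t)$ and $M(t)=\Phi(f^{-1}(t))\in[1/2,\Phi(2)]$. We have $\Pi=1$ on $[R,\infty)$ and $1/2\le\Pi\le1-c_0$ on $[0,R)$, where
$$c_0=\inf_{j\ge1}P(\varepsilon_1+\dots+\varepsilon_j\ge\sqrt j).$$
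This infimum is positive, since each term is positive and the terms tend to $1-\Phi(1)$. By strict concavity of $I$ and compactness, $I(\Pi M)-\Pi I(M)\ge c_1>0$ on $(0,R)$. Since $\lambda(Y)=0$,
$$\int\lambda^2\,dH_\infty=\mathcal E=\int_0^{b+1}\lambda\Pi I(M)\,dt.$$
It follows that
\begin{equation}\label{excess}
\Theta(H_\infty)=\mathcal E+2b\int_0^R\big(I(\Pi M)-\Pi I(M)\big)\,dt\ge\mathcal E+2c_1bR.
\end{equation}

\noindent{\it Part 3. Stability in Kolmogorov distance.}
Let $d=\|G-H_\infty\|_\infty$. On $(0,b+1)$ we have $H_\infty\in[1/4,\Phi(2)]$. Since $I$ is bounded, and Lipschitz near this interval, $|I(G)-I(H_\infty)|\le Cd$ on $(0,b+1)$. The function $\lambda^2$ is the indicator of one interval plus $b^2$ times the sum of at most $\sqrt m+2$ indicators of intervals. Hence
$$\Big|\int\lambda^2\,d(G-H_\infty)\Big|\le2d\big(1+b^2(\sqrt m+2)\big)\le8d,$$
and so $|\Theta(G)-\Theta(H_\infty)|\le Cd$. If $E[g'(N)^2]\le\LL_2(F_n)$, then (\ref{Fn}), (\ref{dual}) and (\ref{excess}) give
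$$Cd\ge2c_1bR-2R^2\ge c_1bR=c_1am^{1/4},$$
provided that $c\le c_1/2$. Thus $\delta(F_n)\ge c_1am^{1/4}/C-d_K(F_n,F_\infty)$. It remains to choose $c$ small enough and to take $F=F_n$ with $n$ large.
\end{proof}

\begin{cor}
(i) For every $2<p\le4$, there are Rademacher functionals with $\ell_p(F)$ arbitrarily small and $\delta(F)\ge c'\ell_p(F)$, where $c'>0$ is an absolute constant.

(ii) For every $p>4$, there are Rademacher functionals $F_m$ with $\ell_p(F_m)\to0$ and $\delta(F_m)/\ell_p(F_m)\to\infty$.
\end{cor}

\begin{proof}
The functionals of Theorem \ref{lower} satisfy $\ell_p(F)\le Cam^{1/p}$, and hence $\delta(F)\ge c'm^{1/4-1/p}\ell_p(F)$. For (i), take $m=1$ and let $a\to0$. For (ii), take $a=cm^{-3/4}$ and let $m\to\infty$.
\end{proof}

\begin{rem}
For $p>4$, Theorem \ref{main} and H\"older's inequality still give $\delta(F)\le C\LL_p(F)^{1/(2p-4)}$ when $\LL_2(F)=1$. Theorem \ref{lower}, with $a=cm^{-3/4}$, shows that the exponent cannot exceed $2/(3p-4)$. We do not determine the best exponent in this range.
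\end{rem}

\end{document}
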